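# The Capacity of the Shotgun Sequencing Channel with Noise Shared Between Reads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shotgun sequencing observes a long DNA molecule through unordered, overlapping reads. An error in the molecule is inherited by every read that covers it, which makes the noise of different reads dependent. We consider a binary string of length $n$ that passes once through a memoryless channel and is then observed through $O(n/\log n)$ reads of length $L=n^{o(1)}$. Each read passes independently through an arbitrary further channel with $O(L)$ output bits. We determine the optimal rate, with a strong converse, by a max–min formula that is multi-letter in general. For symmetric memoryless noise, logarithmic read length and constant coverage, it reduces to an expectation over one island of reads. In that regime, erasing bits of the molecule can strictly increase capacity, even from zero. We also find the worst and best patterns of erasures within a read, when reads retain about $\bar k\log n$ bits with $\bar k>1$.

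## I. Introduction

A shotgun sequencer returns short substrings of a DNA molecule, called *reads*, without their locations. Lander and Waterman [1] analysed how random reads cover the molecule, and Motahari, Bresler and Tse [2] determined when a random molecule can be reconstructed. In data storage the molecule is a codeword, and the basic quantity is the capacity. For $K$ noise-free reads of length $L=\bar L\log n$ and coverage depth $c=KL/n$, Ravi, Vahid and Shomorony [3] showed that it equals $(1-e^{-c(1-1/\bar L)})^+$.

Narayanan, Krishnan and Parekh [4] introduced the channel $\mathsf{SSE}(\delta)$, in which every symbol of every read is erased independently with probability $\delta$. Ali, Narayanan and Krishnan [5] gave a converse for it, using a genie that merges overlapping reads into *islands*. Their bound is not tight. They point to the dependence among erasures in an island as an obstacle, and they ask for the capacity under other noise models.

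More is known when fragments do not partially overlap. Liu and Raviv [8] recently settled the capacities of the noisy shuffling channel [6] and the noisy torn-paper channel [7] under binary symmetric noise. The closest work on dependent noise is by Goyal, Pearson, Ribeiro and Kas Hanna [9], who study short strands whose synthesis errors appear in all their reads. They find the capacity when the noise is weak enough for the reads to be clustered correctly.

Noise in the molecule separates two tasks. Reads are *joined to each other* using the molecule, errors included. They are *located in a codeword* using only what survives those errors. Reads that are individually too noisy to locate may therefore be joined first and located together. A converse must account for this for every code, including codes with many repeats.

This work determines the optimal rate at every noise level, for $O(n/\log n)$ reads of length $n^{o(1)}$.

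- Theorem 1 gives a multi-letter formula and a strong converse. It allows any memoryless noise on the molecule and any read channel with $O(L)$ output bits.
- Theorem 2 evaluates the formula for symmetric memoryless noise, logarithmic read length and constant coverage. The critical read length is set by the information that a read carries about the *molecule*, however little that molecule retains of the codeword. The channel $\mathsf{SSE}(\delta)$ is a special case.
- Theorem 3 solves the case in which all this noise is in the molecule. For every $c>0$ and $\bar L>1/\log 3$, some positive erasure probability then gives a larger capacity than no noise at all.
- Theorem 4 treats erasures that are dependent along a read, with about $\bar k\log n$ unerased bits per read and $\bar k>1$. Contiguous bits are the worst pattern and scattered bits are the best.

Some ingredients have precedents. The minimum over partitions in our formula is a Dilworth truncation, familiar from multivariate mutual information [10]; that quantity also governs multi-view planted matching [11]. Approximating an output law by a member of a small fixed family is a step in [8], for single fragments. Our converse needs such an approximation for groups of dependent reads whose grouping is unknown. Theorem 4 echoes the advantage of gapped probes in sequencing by hybridization [12], and the small cost of unknown shifts in high-dimensional alignment [13].

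Section II states the model and results. Section III proves Theorem 1, and Section IV concludes. The appendices contain the remaining proofs.

*Notation:* Logarithms have base 2, $h$ is the binary entropy function, and $a^+=\max(a,0)$. We write $[a:b]=\{a,\dots,b\}$ and $[n]=[1:n]$. An event holds *w.h.p.* if its probability tends to one, uniformly over the inputs and input laws under discussion.

## II. Preliminaries and Main Results

The input is a string $\underline x\in\{\pm1\}^n$, indexed cyclically. The channel has three stages.

1. The input passes once through a discrete memoryless channel $W$, giving the *molecule* $\underline Z$.
2. Starting positions $S_1,\dots,S_K$ are drawn independently and uniformly from $[n]$.
3. Each substring $(Z_{S_i},\dots,Z_{S_i+L-1})$ passes independently through a channel $W'$, giving the read $Y_i$.

The decoder sees $(Y_1,\dots,Y_K)$. The reads are exchangeable, so this is equivalent to seeing their multiset. We assume, for some constant $\kappa$, that
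$$K\le \kappa n/\log n,\qquad L=n^{o(1)},\qquad W'\text{ has at most }2^{\kappa L}\text{ outputs}.\tag{1}$$
Otherwise $W'$ is arbitrary and may depend on $n$. It may produce bursts, deletions, or quality scores that depend on the sequence.

Let $\mathcal M^*(n,\varepsilon)$ be the largest size of a code with average error probability at most $\varepsilon$. We say that the *capacity is* $\mathsf C$ if $\frac1n\log\mathcal M^*(n,\varepsilon)\to\mathsf C$ for every $\varepsilon\in(0,1)$. This includes the strong converse.

**Definition 1.** The noise is *symmetric* if the outputs of $W'$ are strings of length $L$, and the symbols of the molecule and the reads admit involutions, written as sign changes, such that:

- $W(-z\mid -x)=W(z\mid x)$;
- $W'$ is unchanged when the same coordinates of its input and output are negated.

An erasure symbol is its own negative.

Cut the input into $N=\lfloor n/B\rfloor$ *blocks* of length $B=(L+\lceil\log n\rceil)^2$ and a remainder. Let $E$ be the set of *interior* reads, meaning those that lie within one block, and let $E_j$ be those within block $j$. Let $O$ record the set $E$ and the offset of each interior read within its block. Given $O$, the block indices of the interior reads are independent and uniform on $[N]$.

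Fix $O$. For $A\subseteq E$ and $u\in\{\pm1\}^B$, let $p_u(y_A)$ be the probability that the reads in $A$ take the values $y_A$ when all of them come from one block with input $u$. These laws are consistent under marginalization, but they need not be product laws. For a law $P$ on $\{\pm1\}^B$, put $q(y_A)=\sum_uP(u)p_u(y_A)$.

**Definition 2.** For $D\subseteq E$ with $P(u)p_u(y_D)>0$, let
$$F_P(u,y_D)=\max_{U\subseteq D}\ \min_{\pi}\ \log\frac{p_u(y_U)}{\prod_{A\in\pi}n\,q(y_A)},\tag{2}$$
where $\pi$ ranges over the partitions of $U$, and $U=\emptyset$ has value zero. Let $\phi_P(u)$ be the mean of $F_P(u,Y_{E_1})$, over positions and noise, when the first block has input $u$. Set
$$R_n(P)=\frac1B\sum_uP(u)\phi_P(u).$$

Informally, the maximum selects the reads worth locating. The minimum groups those reads and charges $\log n$ bits for the location of each group. The one-part partition gives
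$$0\le F_P(u,y_D)\le\log\frac1{P(u)},\qquad 0\le R_n(P)\le1.\tag{3}$$

**Theorem 1.** *Under (1), for every $\varepsilon\in(0,1)$,*
$$\frac1n\log\mathcal M^*(n,\varepsilon)=\sup_PR_n(P)+o(1).$$
*If the noise is symmetric, the supremum may be replaced by the value at the uniform law.*

The next two theorems concern the *standard regime*: $L/\log n\to\bar L$ and $KL/n\to c$ for positive constants $\bar L$ and $c$, the channel $W'$ applies a fixed discrete memoryless channel to each symbol, and the noise is symmetric. Put $\theta=1/\bar L$.

Let $\mathsf X$ be a uniform bit, $\mathsf Z$ its image under $W$, and $\mathsf Y^d$ a tuple of $d$ conditionally independent readings of $\mathsf Z$. Define
$$a_d=I(\mathsf Z;\mathsf Y^d),\qquad b_d=I(\mathsf Z;\mathsf Y^d\mid\mathsf X),$$
so that $a_d-b_d=I(\mathsf X;\mathsf Y^d)$. For a finite set $A\subset\mathbb R$, let $d_A(t)=|A\cap(t-1,t]|$. For a finite set $\mathcal I\subset\mathbb R$, put
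$$f(\mathcal I)=\max_{U\subseteq\mathcal I}\left[\min_\pi\sum_{A\in\pi}\Big(\int a_{d_A(t)}\,dt-\theta\Big)-\int b_{d_U(t)}\,dt\right].\tag{4}$$
A *random island* starts at $0$ and adds points at independent exponential gaps of rate $c$. It stops just before the first gap of length at least one.

**Theorem 2.** *In the standard regime the capacity is*
$$\mathsf C=ce^{-c}\,\mathbb E f(\mathcal I),\tag{5}$$
*where $\mathcal I$ is a random island. If $I(\mathsf X;\mathsf Y^1)>0$, then*
$$\mathsf C>0\iff \bar L\,I(\mathsf Z;\mathsf Y^1)>1.\tag{6}$$

For example, flipping the bits of the molecule with any fixed probability below $1/2$ does not change the critical read length.

When reads are exact copies of the molecule, the optimization can be solved. Put
$$\eta=H(\mathsf Z),\qquad \nu=H(\mathsf Z\mid\mathsf X),\qquad \beta=(\theta-\eta+\nu)^+,$$
$$\psi(\tau)=\min(\eta\tau,\ \eta-\theta)-\nu\min(\tau,1).$$

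**Theorem 3.** *In the standard regime, suppose that $W'$ is noiseless. Let $\tau$ be exponential with rate $c$. Let $\Xi$ be independent of $\tau$, with the stationary law of the Markov chain $\xi\mapsto\min\{\beta,(\xi+\psi(\tau))^+\}$ on $[0,\beta]$. Then*
$$\mathsf C=c\,\mathbb E\,(\Xi+\psi(\tau)-\beta)^+.\tag{7}$$
*In particular, if $\bar L(\eta-\nu)\ge1$, then*
$$\mathsf C=\eta\big(1-e^{-c(1-\theta/\eta)}\big)-\nu\big(1-e^{-c}\big).\tag{8}$$

Thus the capacity is the overflow rate of a buffer of size $\beta$. Taking $\eta=1$ and $\nu=0$ recovers the result of [3].

**Corollary 1.** *In Theorem 3, let $W$ erase each bit with probability $\delta<1$. Then $\mathsf C>0$ if and only if $\bar L(1-\delta+h(\delta))>1$. For every $c>0$ and $\bar L>1/\log3$, some $\delta>0$ gives strictly larger capacity than $\delta=0$. If $\bar L>1$, every sufficiently small $\delta>0$ does so.*

The shared erasures act as landmarks for alignment. This does not contradict data processing, since a receiver cannot insert them without knowing which reads overlap.

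As an illustration, take $c=2$ and $\bar L=1.25$. The noise-free capacity is about $0.330$. Erasing 10% of the symbols independently in each read lowers it to at most $0.2$, by Theorem 4 below. Erasing 10% of the molecule raises it to about $0.367$.

Our last result concerns dependence along a read. Suppose that $W$ is noiseless and that $W'$ erases all positions outside a random *mask* $M\subseteq[0:L-1]$. The mask is independent of the symbols and otherwise has an arbitrary law. Write $V_i=S_i+M_i$ for the positions visible in read $i$.

**Theorem 4.** *In this model, let $L=n^{o(1)}$ and $k=\bar k\log n$ with $\bar k>1$. Suppose that $\mathbb E\big||M|-k\big|=o(k)$ and $Kk/n\to v\in(0,\infty)$. Put $r=v(1-1/\bar k)$. For every $\varepsilon\in(0,1)$,*
$$1-e^{-r}-o(1)\ \le\ \frac1n\log\mathcal M^*(n,\varepsilon)\ \le\ \min\{r,\,1-e^{-v}\}+o(1).\tag{9}$$
*The lower bound is attained when $M$ is a fixed interval. The upper bound is attained whenever*
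$$n\,\mathbb E|V_1\cap V_2|^2=o(k^3).\tag{10}$$
*Condition (10) holds for independent erasures with $(1-\delta)L=k$ and $\delta\to1$.*

The quantity $1-e^{-v}$ is the capacity when a genie reveals every starting position. Under (10), that genie adds no rate once $v$ reaches the positive root of $v(1-1/\bar k)=1-e^{-v}$.

*Remark.* For $\mathsf{SSE}(\delta)$, (6) and (9) give $\mathsf C\le c(1-\delta-1/\bar L)^+$. At $c=1$, $\bar L=1.75$ and $\delta=0.3$, this is about $0.129$. The achievable rate stated in [4, Theorem 1], and quoted in [5], is about $0.178$ there. That statement therefore cannot hold throughout its stated range. We do not use it.

## III. Proof of Theorem 1

The likelihood of the output is a sum over all assignments of reads to blocks. Both directions of the proof compare such an assignment with the true one.

- Intersecting the two assignments cuts the reads into *pieces*. Pieces from different true blocks have independent noise, which permits a first-moment bound for one candidate block at a time.
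- In the converse, a small random sample of the codeword explains almost all pieces that the candidate assignment moves. The remaining reads form the set $U$ in (2).

Write $u_j$ for the input of block $j$, and put $\Sigma=\sum_{j=1}^NF_P(u_j,Y_{E_j})$. We repeatedly use
$$K\log B=o(n),\qquad N\log n=o(n),\qquad K/(NB)=o(1).\tag{11}$$
A read fails to be interior with probability at most $L/B+B/n$. Hence
$$L\,\mathbb E(K-|E|)=O(n/\log n).\tag{12}$$

**Claim 1.** *Suppose that either the $u_j$ are i.i.d. with law $P$, or the input is fixed and $\min_uP(u)\ge2^{-B-1}$. Then $\operatorname{Var}\Sigma=O(nB^2)=o(n^2)$.*

The proof is in Appendix A.

### A. Achievability

Draw the blocks independently from $P$, fix the remainder arbitrarily, and call the resulting input $\underline X$. Condition on $O$. For $U\subseteq E$, define
$$\imath_U=\log\frac{\Pr(Y_U\mid\underline X,O)}{\Pr(Y_U\mid O)}.$$
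We first show that $\imath_E\ge\Sigma-o(n)$ w.h.p.

The *pieces* of a set $D\subseteq E$ are the nonempty sets $D\cap E_j$. Put
$$\omega(D)=\frac{B^{-|D|}\,q(Y_D)}{\prod_{A\text{ a piece of }D}Nq(Y_A)},\qquad\Omega=\sum_{D\subseteq E}\omega(D).$$
The pieces of $D$ form a specified partition $\pi$ with probability at most $N^{|\pi|-|D|}$. Given the block indices, their values are independent with laws $q$, so the conditional mean of $\omega(D)$ is at most $B^{-|D|}N^{-|\pi|}$. A set of size $s$ has at most $s^s$ partitions. For large $n$, therefore,
$$\mathbb E\,\Omega\le\sum_{s\ge0}\binom Ks\Big(\frac{s}{NB}\Big)^s\le\sum_{s\ge0}\Big(\frac{eK}{NB}\Big)^s\le2.\tag{13}$$
In particular, $\Omega\le n$ w.h.p.

For any $U\subseteq E$, sum over its assignments $(D_1,\dots,D_N)$ to the blocks. This gives
$$\Pr(Y_U\mid O)=N^{-|U|}\sum_{(D_j)}\prod_jq(Y_{D_j})\le N^{-|U|}B^K\Omega^N\max_\pi\prod_{A\in\pi}nq(Y_A),$$
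where each part of the partition $\pi$ of $U$ lies in one true block. Keeping only the true assignment gives
$$\Pr(Y_U\mid\underline X,O)\ge N^{-|U|}\prod_jp_{u_j}(Y_{U\cap E_j}).$$
Choose each $U\cap E_j$ to attain the maximum in (2). By (11), $\max_U\imath_U\ge\Sigma-o(n)$ w.h.p.

For each fixed $U$,
$$\mathbb E\,2^{\imath_U-\imath_E}=\mathbb E\,\frac{\Pr(\underline X\mid Y_U,O)}{\Pr(\underline X\mid Y_E,O)}\le1.$$
Markov's inequality and a union bound give $\imath_E\ge\max_U\imath_U-K-\log n$ w.h.p. By Claim 1, there is a deterministic $\gamma=nR_n(P)-o(n)$ such that $\imath_E\ge\gamma$ w.h.p.

Now draw the codewords independently in this way. The decoder does not know $O$. It accepts a codeword if, for at least one of the at most $(B+1)^K$ values of $O$, the corresponding $\imath_E$ is defined and at least $\gamma$. The transmitted codeword is accepted w.h.p. By Markov's inequality, any other codeword is accepted with probability at most $(B+1)^K2^{-\gamma}$. Hence there are codes of rate $R_n(P)-o(1)$ with vanishing error probability.

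### B. A bound on the likelihood under any codeword

**Lemma 1.** *Suppose that $\min_uP(u)\ge2^{-B-1}$, and fix an integer $m\ge1$. There is a sub-probability law $Q(\cdot\mid O)$ such that, for every input $\underline x$, w.h.p.,*
$$\log\frac{\Pr(Y_E\mid\underline x,O)}{Q(Y_E\mid O)}\le\sum_j\phi_P(u_j)+\frac{(2\kappa+1)n}{m}+o(n).\tag{14}$$

*Proof.* **Step 1: The reference law.** Give the blocks independent uniform colours $\chi(j)\in[B^{m+2}]$, independently of the channel. Let $G$ be the set of blocks with colour at most $B^{m+1}$, and put
$$g(y_A)=\sum_{j\in G}p_{u_j}(y_A).$$
W.h.p. $|G|\le2N/B$. In that case $g$ is specified by one of at most $2^{2N+1}$ lists of block inputs. For each such list, define
$$Q_g(y_E)=(3n)^{-|E|}\sum_{\pi}\prod_{A\in\pi}\big(nq(y_A)+g(y_A)\big),\tag{15}$$
where $\pi$ ranges over all partitions of $E$.

Each factor has total mass at most $2n$. A partition can be specified by letting each read either start a part or point to an earlier read. Thus
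$$\sum_\pi(2n)^{|\pi|}\le(2n+K)^{|E|}\le(3n)^{|E|},$$
and $Q_g$ has mass at most one. Let $Q$ be the average of $Q_g$ over all the lists. It depends on neither $\underline x$ nor $\chi$.

**Step 2: Typical assignments.** Call $y_A$ *regular for block $j$* if
$$\sum_{j'\ne j:\ \chi(j')=\chi(j)}p_{u_{j'}}(y_A)\le g(y_A).\tag{16}$$
Consider an assignment $(D_1,\dots,D_N)$ of $E$ to the blocks. Block $j$ is *bad* if $Y_A$ is not regular for $j$ for some $A\subseteq D_j$ with $1\le|A|\le m$. The assignment is *typical* if it has positive likelihood, at most $K/m$ reads are assigned to bad blocks, and
$$\sum_jF_P(u_j,Y_{D_j})\le\sum_j\phi_P(u_j)+n/m.\tag{17}$$
Whether a given assignment is typical depends only on $(\underline x,\chi,O,Y_E)$.

**Claim 2.** *The true assignment $(E_1,\dots,E_N)$ is typical w.h.p.*

The proof is in Appendix B.

Classify the typical assignments by the colour that each read receives. There are at most $T=B^{(m+2)K}=2^{o(n)}$ classes. Given $(\chi,O,Y_E)$, the classes of posterior probability below $1/(nT)$ have total posterior probability at most $1/n$. Let $\mathcal A$ be the class of the true assignment. Then, w.h.p.,
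$$\Pr(Y_E\mid\underline x,O)\le nT\,N^{-|E|}\sum_{(D_j)\in\mathcal A}\prod_jp_{u_j}(Y_{D_j}).\tag{18}$$

**Step 3: One block at a time.** Fix $j$, and let $D$ be a set of reads whose true blocks all have colour $\chi(j)$. A piece $A=D\cap E_{j'}$ is

- *home* if $j'=j$;
- *free* if $j'\ne j$ and $Y_A$ is regular for $j$;
- *pinned* otherwise.

Let $U$ be the union of the home and pinned pieces, and let $\ell$ be the number of pinned pieces. Define
$$\omega_j(D)=\frac{B^{-|D|}N^{-\ell}\,p_{u_j}(Y_D)}{p_{u_j}(Y_U)\prod_{A\text{ free}}g(Y_A)},\tag{19}$$
with value zero if the numerator vanishes. By (16), $g(Y_A)>0$ almost surely for a free piece. Let $\Omega_j$ be the sum of $\omega_j(D)$ over all these sets $D$.

**Claim 3.** *For large $n$, $\mathbb E[\Omega_j\mid\chi,O]\le2$.*

The proof is in Appendix C. By Markov's inequality and the arithmetic–geometric mean inequality, $\prod_j\Omega_j\le n^N=2^{o(n)}$ w.h.p.

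**Step 4: Comparison with $Q$.** Take $(D_j)\in\mathcal A$, with corresponding sets $U_j$. A pinned piece either has more than $m$ reads or is assigned to a bad block. There are therefore at most $2K/m$ pinned pieces in total.

By (2), each $U_j$ has a partition $\pi_j$ with
$$p_{u_j}(Y_{U_j})\le2^{F_P(u_j,Y_{D_j})}\prod_{A\in\pi_j}nq(Y_A).$$
The partitions $\pi_j$ and the free pieces together form a partition of $E$, which indexes one term of (15). Using (17) and (19), we obtain
$$\prod_jp_{u_j}(Y_{D_j})\le B^KN^{2K/m}\,2^{\sum_j\phi_P(u_j)+n/m}\,(3n)^{|E|}\,Q_g(Y_E)\prod_j\omega_j(D_j).$$

Insert this into (18). The sum over $\mathcal A$ of the last product is at most $\prod_j\Omega_j$. Moreover,
$$N^{2K/m}\le2^{2\kappa n/m},\qquad (3n/N)^{|E|}\le(6B)^K,\qquad Q_g\le2^{2N+1}Q.$$
Together with (11), these bounds give (14). ∎

### C. The strong converse

Take a code with $\mathcal M$ codewords and average error probability at most $\varepsilon$. Put $\alpha=(1-\varepsilon)/2$. Keep the codewords that are decoded correctly with probability at least $\alpha$. There are at least $\alpha\mathcal M$ of them.

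Let $\bar P$ be the law of a uniformly chosen block of a uniformly chosen retained codeword. Let $P$ be the equal mixture of $\bar P$ and the uniform law. Since $P\ge\bar P/2$, we have $F_P(u,y_D)\le F_{\bar P}(u,y_D)+|D|$ on the support of $\bar P$. The average of $\sum_j\phi_P(u_j)$ over the retained codewords is therefore at most $nR_n(\bar P)+K$, which is at most $2n$. By Markov's inequality, at least a fraction $1/(2m+1)$ of them satisfy
$$\sum_j\phi_P(u_j)\le nR_n(\bar P)+K+n/m.$$
Keep only these. For each of them, Lemma 1 gives $\Pr(Y_E\mid\underline x,O)\le2^\gamma Q(Y_E\mid O)$ w.h.p., where now
$$\gamma=nR_n(\bar P)+(2\kappa+2)n/m+o(n).$$

By (1) and (12), w.h.p. $O$ is such that the non-interior reads have at most $2^{n/\sqrt{\log n}}$ possible joint values. For such an $O$ and a fixed $Y_E$, the decoder has at most that many possible outputs. Sum the probabilities of correct decoding, on these two high-probability events, over the remaining codewords. This gives
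$$\frac{\alpha\mathcal M}{2m+1}\,(\alpha-o(1))\le2^{\gamma+n/\sqrt{\log n}}.$$
Since $m$ is arbitrary, $\frac1n\log\mathcal M\le\sup_PR_n(P)+o(1)$.

If the noise is symmetric, apply Lemma 1 with $P$ uniform instead. Negating coordinates of $u$, together with the corresponding read symbols, preserves both $p_u$ and $q$. Thus $\phi_P(u)=BR_n(P)$ for every $u$, and the same counting gives the upper bound $R_n(P)+o(1)$. This completes the proof of Theorem 1. ∎

## IV. Conclusion

Under assumption (1), the optimal rate of shotgun sequencing is given by selecting reads and then grouping them, at a cost of $\log n$ bits per group. Noise in the molecule and noise in the sequencer enter this formula differently, and shared erasures can increase the capacity. The general formula is multi-letter, and our codes are random and not efficiently decodable. Efficient codes for shared noise, and reads of polynomial length, are not addressed here.

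## References

[1] E. S. Lander and M. S. Waterman, "Genomic mapping by fingerprinting random clones: A mathematical analysis," *Genomics*, 1988.

[2] A. Motahari, G. Bresler and D. Tse, "Information theory of DNA shotgun sequencing," *IEEE Trans. Inf. Theory*, 2013.

[3] A. N. Ravi, A. Vahid and I. Shomorony, "Coded shotgun sequencing," *IEEE J. Sel. Areas Inf. Theory*, 2022.

[4] H. Narayanan, P. Krishnan and N. Parekh, "On achievable rates for the shotgun sequencing channel with erasures," *Proc. ISIT*, 2024; arXiv:2401.16342.

[5] M. I. Ali, H. Narayanan and P. Krishnan, "A converse for the capacity of the shotgun sequencing channel with erasures," arXiv:2509.21216, 2025.

[6] I. Shomorony and R. Heckel, "DNA-based storage: Models and fundamental limits," *IEEE Trans. Inf. Theory*, 2021.

[7] A. N. Ravi, A. Vahid and I. Shomorony, "Recovering a message from an incomplete set of noisy fragments," arXiv:2407.05544, 2024.

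[8] J. Liu and N. Raviv, "The capacity of the noisy torn paper channel and the noisy shuffling channel," arXiv:2610.19300, 2026.

[9] K. Goyal, S. Pearson, J. Ribeiro and S. Kas Hanna, "The synthesis–sequencing channel for DNA-based data storage," arXiv:2606.07216, 2026.

[10] C. Chan, A. Al-Bashabsheh, J. Ebrahimi, T. Kaced and T. Liu, "Multivariate mutual information inspired by secret-key agreement," *Proc. IEEE*, 2015.

[11] R. Wang and J. Hu, "Shared information governs multi-view planted matching," arXiv:2611.32892, 2026.

[12] A. Frieze, F. Preparata and E. Upfal, "Optimal reconstruction of a sequence from its probes," *J. Comput. Biol.*, 1999.

[13] E. Romanov, T. Bendory and O. Ordentlich, "Multi-reference alignment in high dimensions: Sample complexity and phase transition," arXiv:2007.11482, 2020.

[14] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

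## Appendix A: Proof of Claim 1

We use the Efron–Stein inequality [14, Theorem 3.1] in the following form. If $\Phi$ is a function of independent variables, and $\Phi_i$ does not depend on the $i$th variable, then $\operatorname{Var}\Phi\le\sum_i\mathbb E(\Phi-\Phi_i)^2$.

Use one variable for each block, consisting of its input and its part of the molecule. Use one variable for each read, consisting of its position and the randomness of $W'$. To remove a block variable, omit that block's term from $\Sigma$. To remove a read variable, delete that read.

By (3), either operation changes $\Sigma$ by at most $\log(1/P(u_j))$, for an index $j$ independent of the input. For a fixed input this is at most $B+1$. For $u_j\sim P$, it exceeds $B+t$ with probability at most $2^{-t}$, so its second moment is $O(B^2)$. There are $N+K=O(n)$ variables. ∎

## Appendix B: Proof of Claim 2

Condition (17) follows from Claim 1 and Chebyshev's inequality.

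For the other condition, fix the positions and values of all reads. The colouring is independent of these. For $A\subseteq E_j$, consider the sums
$$\sigma_e=\sum_{j'\ne j:\ \chi(j')=e}p_{u_{j'}}(Y_A),\qquad e\in[B^{m+2}].$$
They are exchangeable and independent of $\chi(j)$. If (16) fails, then $\sigma_{\chi(j)}$ strictly exceeds each of $\sigma_1,\dots,\sigma_{B^{m+1}}$. This has probability at most $B^{-m-1}$.

A block with at most $B$ reads has at most $B^m$ nonempty subsets of size at most $m$. It is therefore bad with probability at most $1/B$. A given read shares its block with at least $B$ other reads with probability at most $K/(NB)=o(1)$. The expected number of reads in bad blocks is thus $o(K)$, and Markov's inequality finishes the proof. ∎

## Appendix C: Proof of Claim 3

Fix a set $D\subseteq E$ and a partition of it, with each part marked home, free or pinned. We bound the expected contribution of $D$ to $\Omega_j$ on the event that these are its pieces and their types.

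Any specified choice of distinct true blocks $j_A$ for the parts has probability $N^{-|D|}$. Given that choice, $Y_D$ has law $\prod_Ap_{u_{j_A}}(y_A)$. Sum over the choices, dropping the requirement that they be distinct.

For a free part, (16) shows that the sum of $p_{u_{j_A}}(y_A)/g(y_A)$ is at most one. For a pinned part, the factor $1/N$ in (19) bounds the sum by
$$\bar p(y_A)=\frac1N\sum_{j'}p_{u_{j'}}(y_A),$$
which is a probability law. The contribution is therefore at most
$$(NB)^{-|D|}\sum_{y_D}\frac{p_{u_j}(y_D)}{p_{u_j}(y_U)}\prod_{A\text{ home}}p_{u_j}(y_A)\prod_{A\text{ pinned}}\bar p(y_A).$$
Sum first over $y_{D\setminus U}$ and then over $y_U$. The sum is at most one.

A set of size $s$ has at most $(3s)^s$ marked partitions. As in (13),
$$\mathbb E[\Omega_j\mid\chi,O]\le\sum_{s\ge0}\Big(\frac{3eK}{NB}\Big)^s\le2$$
for large $n$. ∎

## Appendix D: Proof of Theorem 2

Apply Theorem 1 with a uniform input, so that the optimal rate is $\mathbb E\Sigma/n+o(1)$. Split the interior reads into islands, the connected components under overlap.

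The laws $p_u$ and $q$ factor over islands. Splitting a part that meets several islands only decreases the ratio in (2). Hence $\Sigma$ is the sum of the values of (2) on the islands. An island with $s$ reads has value in $[0,sL]$, because $q(y_U)\ge2^{-sL}p_u(y_U)$ for its subsets $U$.

Fix an island with $s$ reads, and rescale positions by $1/L$. Each of $\log q(Y_A)$ and $\log p_u(Y_U)$ is a sum of at most $sL$ independent terms. These terms are bounded by a constant depending only on $s$ and the noise. The means of the two sums are
$$-L\int a_{d_A(t)}\,dt-L|A|\,H(\mathsf Y^1\mid\mathsf Z)\qquad\text{and}\qquad-L\int b_{d_U(t)}\,dt-L|U|\,H(\mathsf Y^1\mid\mathsf Z).$$
The entropy terms cancel in (2). For fixed $s$, the value of the island divided by $L$ therefore differs from $f$ by $o(1)$ in probability, uniformly in the positions.

Share the value of each island equally among its reads, so that every share lies in $[0,L]$. Seen from a given read, the other rescaled starting positions converge to a Poisson process of rate $c$. The nearest block boundary recedes to infinity in probability. Since $f$ is continuous in the positions, bounded convergence gives
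$$\mathbb E\Sigma/n\to c\,\mathbb E\big[f(\mathcal I_0)/|\mathcal I_0|\big],$$
where $\mathcal I_0$ is the island containing the given point. Up to translation, $\mathcal I_0$ is the size-biased version of $\mathcal I$. As $\mathbb E|\mathcal I|=e^c$, this proves (5).

We turn to (6). If $a_1\le\theta$, the partition into singletons shows that $f=0$.

Otherwise put $\lambda=\theta/a_1<1$ and $d'_A(t)=|A\cap(t-1,t-\lambda]|$. We have $d'_A\le d_A$ everywhere. On the interval $[\min A,\min A+\lambda)$, we have $d'_A=0$ and $d_A\ge1$. Since $a_d$ is nondecreasing and subadditive, every partition $\pi$ of $U$ satisfies
$$\sum_{A\in\pi}\Big(\int a_{d_A(t)}\,dt-\theta\Big)\ge\sum_{A\in\pi}\int a_{d'_A(t)}\,dt\ge\int a_{d'_U(t)}\,dt.$$

The bounded nondecreasing sequences $a_d$ and $b_d$ have limits with $a_\infty-b_\infty\ge I(\mathsf X;\mathsf Y^1)>0$. Choose $d$ with $a_d>b_\infty$, and put $w=(1-\lambda)/2$. For any $m$, with positive probability $\mathcal I$ has at least $d$ points in each interval $[jw,(j+1)w)$, $0\le j<m$.

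On that event take $U=\mathcal I\cap[0,mw)$. Then $d'_U\ge d$ on $[1,mw]$, and $d_U$ vanishes outside $[0,mw+1]$. Consequently,
$$f(\mathcal I)\ge(mw-1)a_d-(mw+1)b_\infty,$$
which is positive for large $m$. Since $f\ge0$ always, $\mathsf C>0$. ∎

## Appendix E: Proofs of Theorem 3 and Corollary 1

Here $a_d=\eta$ and $b_d=\nu$ for all $d\ge1$. The chain in the theorem returns to zero whenever $\tau\ge1$. It therefore has a unique stationary law and satisfies the law of large numbers. If $\eta\le\theta$, then $f=0$ and $\psi\le0$, so both sides of (7) vanish. Assume that $\eta>\theta$.

**The minimum over partitions.** Fix $U$. For each of its points, let $\tau$ be the gap from the preceding point of $U$, with $\tau=\infty$ for the first point.

In the sum over parts in (4), a point contributes $\eta-\theta$ if it is first in its part. Otherwise it contributes $\eta\min(\tau',1)$, where $\tau'\ge\tau$ is its gap within that part. Each contribution is at least $\min(\eta\tau,\eta-\theta)$. Equality holds if we cut $U$ exactly at the gaps with $\eta\tau>\eta-\theta$. Thus the bracket in (4) equals the sum of $\psi(\tau)$ over the points of $U$. Call this the *value* of $U$.

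Since $\psi$ is constant on $[1,\infty]$, values add over islands. Take a Poisson process of rate $c$ with successive gaps $\tau_i$, and let $\mu_i$ be the largest value of a subset of its first $i$ points. By (5) and the renewal–reward theorem, $\mathsf C=c\lim_i\mu_i/i$.

**The case $\beta=0$.** Here $\psi\ge0$ and $\psi(\tau)/\tau$ is nonincreasing, so $\psi$ is subadditive. Adding a point never lowers the value. Hence $\mathsf C=c\,\mathbb E\psi(\tau)$, which is (7). The identity $c\,\mathbb E\min(\tau,a)=1-e^{-ca}$ gives (8).

**The case $\beta>0$.** Here $\psi\ge\psi(\infty)=-\beta$. Inserting a point into a gap shorter than one never lowers the value, because $\min(\eta\tau,\eta-\theta)$ is subadditive. Some optimal subset therefore skips points only within gaps of length at least one. It follows that the optimum is unchanged if we give the value $-\beta$ to every gap that skips a point.

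With this convention, let $\mu'_i$ be the largest value of a subset whose last point is the $i$th. Since $\psi\ge-\beta$,
$$\mu'_i=\max\{\mu'_{i-1}+\psi(\tau_i),\ \mu_{i-1}-\beta\},\qquad\mu_i=\max\{\mu_{i-1},\mu'_i\}.$$
Put $\xi_i=\mu'_i-\mu_i+\beta$. Then
$$\xi_i=\min\{\beta,(\xi_{i-1}+\psi(\tau_i))^+\},\qquad\mu_i-\mu_{i-1}=(\xi_{i-1}+\psi(\tau_i)-\beta)^+.$$
The law of large numbers for this chain proves (7). ∎

**The corollary.** For erasures, $\eta=1-\delta+h(\delta)$ and $\nu=h(\delta)$. The positivity criterion is (6). At $\delta=1/3$ we have $\eta=\log3$. This settles the range $1/\log3<\bar L\le1$, where the noise-free capacity is zero.

If $\bar L>1$, then (8) applies for all small $\delta$. Expand it at $(\eta,\nu)=(1,0)$ and use $\delta=o(h(\delta))$. This gives
$$\mathsf C(\delta)-\mathsf C(0)=h(\delta)\Big[e^{-c(1-\theta)}\big(e^{-c\theta}-1+c\theta\big)+o(1)\Big]\qquad(\delta\to0).$$
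The leading coefficient is strictly positive. ∎

## Appendix F: Proof of Theorem 4

The noise is symmetric, so we take $P$ uniform. Write $V(A)=\bigcup_{i\in A}V_i$. The mask probabilities cancel in (2), leaving
$$\Sigma=\max_{U\subseteq E}\min_\pi\sum_{A\in\pi}\big(|V(A)|-\log n\big),$$
where each part lies in one block.

**Upper bound.** The partition into singletons gives
$$\mathbb E\Sigma\le K\,\mathbb E(|M|-\log n)^+=(r+o(1))n.$$
Using one part per block gives
$$\mathbb E\Sigma\le\mathbb E|V([K])|=n\big(1-(1-\mathbb E|M|/n)^K\big)=(1-e^{-v}+o(1))n.$$

**Lower bound.** Let $\ell=\lceil\log n\rceil$, and let $U$ consist of the interior reads with at least $\ell$ visible positions. Obtain $V'_i$ by deleting the first $\ell$ visible positions of read $i$.

Let $A\subseteq U$ be a nonempty set within one block. The $\ell$ leftmost points of $V(A)$ are deleted from every read of $A$ that contains them. Hence
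$$|V(A)|-\log n\ge\Big|\bigcup_{i\in A}V'_i\Big|,\qquad\text{and so}\qquad\Sigma\ge\Big|\bigcup_{i\in U}V'_i\Big|.$$
The shortened masks have mean size $k-\log n+o(k)$. By (12), the last union has mean size $(1-e^{-r}+o(1))n$. A fixed interval gives the noise-free channel, which attains this value by (8).

**Attaining the upper bound.** Assume (10), which is equivalent to $K\,\mathbb E|V_1\cap V_2|^2=o(k^2)$. Let $d_t$ be the number of reads in which position $t$ is visible. Define the load $z_i=\sum_{t\in V_i}1/d_t$. Every set $A$ of reads satisfies $|V(A)|\ge\sum_{i\in A}z_i$.

Given $V_i$ and $t\in V_i$, the variable $d_t-1$ is binomial with parameters $K-1$ and $\mathbb E|M|/n$. The mean of $1/d_t$ therefore tends to $\rho=(1-e^{-v})/v$. Deleting another read $j$ changes $z_i$ by at most $|V_i\cap V_j|$. The Efron–Stein inequality gives $\mathbb E\operatorname{Var}(z_i\mid V_i)=o(k^2)$, and hence
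$$\mathbb E|z_i-\rho k|=o(k).\tag{20}$$

Fix $m$. Let $U$ now consist of the interior reads $i$ with $|M_i|\ge k-k/m$ and $|V_i\cap V_j|\le k/m^2$ for all $j\ne i$. By Markov's inequality and (10), $\mathbb E(K-|U|)=o(K)$. For a nonempty set $A\subseteq U$,
$$|V(A)|-\log n\ \ge\ \begin{cases}|A|\,(k-\log n-2k/m),&|A|\le m,\\[2pt] \sum_{i\in A}(z_i-k/m),&|A|>m.\end{cases}$$
The first line subtracts all pairwise overlaps. The second uses $\log n\le k$. Consequently,
$$\Sigma\ge\sum_{i\in U}\big(\min\{k-\log n,\ z_i\}-2k/m\big).$$
By (20), $\mathbb E\Sigma/n\ge\min\{r,1-e^{-v}\}-2v/m-o(1)$. Since $m$ is arbitrary, the upper bound in (9) is attained.

Finally, consider independent erasures with $(1-\delta)L=k$. Two reads overlap with probability at most $2L/n$. Given their positions, $|V_1\cap V_2|$ is binomial with mean at most $(1-\delta)k$. Therefore
$$n\,\mathbb E|V_1\cap V_2|^2\le2k^2+2(1-\delta)k^3,$$
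which gives (10) when $\delta\to1$. ∎
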